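# Anchored Thinning: Near-Optimal Adversarially Robust Sampling for Every Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors and for each online learnable class $\mathcal H$ separately, how many points a sampler must retain to $\epsilon$-approximate a stream chosen by an adversary who sees its decisions. The answer is $V_{\mathcal H}(\epsilon)/\epsilon$, where the *vote resolution* $V_{\mathcal H}(\epsilon)$ is the largest number of $\epsilon$-separated values that a single weighted vote of $\mathcal H$ can take. The lower bound holds for all samplers with a universal constant. The upper bound is attained by a new procedure, anchored thinning. Random sampling, by comparison, retains order $1/\epsilon^2$ points for every nontrivial class. The same parameter determines the online discrepancy of $\mathcal H$ against adaptive adversaries. We compute the resulting exponents for all products of hierarchical attributes and show that Boolean combinations of bounded size leave the optimal rate unchanged.

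**Keywords:** adversarial sampling, $\epsilon$-approximation, Littlestone dimension, online discrepancy, thinning

## 1 Introduction

A long data stream is often summarized by a small subsample, from which the frequencies of many events are later estimated. When the process generating the stream can react to what has been sampled, classical uniform convergence no longer applies. Ben-Eliezer and Yogev (2020) modeled this feedback as a game. The central question of Alon et al. (2021) is which sample sizes suffice in this game for a given class and accuracy.

Alon et al. proved that a bounded sample suffices exactly when the class has finite Littlestone dimension $d$, and that random sampling then needs $O(d/\epsilon^2)$ points. Their matching lower bounds concern samplers that ignore the data, or particular hard classes. They left open whether a comparable lower bound holds for every class (their Sec. 2.1.1). We identify the lower bound that does hold for every class, and we give a sampler that nearly attains it.

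### 1.1 Robust $\epsilon$-approximations

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a horizon $n$ known to both players. In round $t$ an adversary presents $x_t\in\mathcal X$. The sampler irrevocably keeps or discards $x_t$, and the adversary sees the decision.

**Definition 1 (Robust sample size).** A nonempty set $S\subseteq[n]$ of rounds is an *$\epsilon$-approximation* if
$$\Big|\frac1{|S|}\sum_{t\in S}h(x_t)-\frac1n\sum_{t=1}^nh(x_t)\Big|\le\epsilon\quad\text{for all }h\in\mathcal H.$$
Let $k(\mathcal H,\epsilon)$ be the least $k$ such that, for every $n$, some sampler retains an $\epsilon$-approximation of size at most $k$ with probability at least $\frac12$ against every adversary.

In the companion coloring game, the player answers each $x_t$ with a sign $\chi_t\in\{\pm1\}$. We also ask the player to balance the total count, since it controls the size of a sample.

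**Definition 2 (Online discrepancy).** Let $\operatorname{disc}_n(\mathcal H)$ be the least $D$ for which some deterministic online strategy guarantees $|\sum_{t=1}^n\chi_th(x_t)|\le D$ for all $h\in\mathcal H\cup\{\mathbf 1\}$ on every stream.

### 1.2 Our contributions

1. **The sample size of every class.** We show that $k(\mathcal H,\epsilon)=\widetilde\Theta(V_{\mathcal H}(\epsilon)/\epsilon)$ for every nontrivial Littlestone class (Thm. 1). The parameter $V_{\mathcal H}$ involves one function on $\mathcal X$ and no game.
2. **The online discrepancy of every class.** We show that $\operatorname{disc}_n(\mathcal H)=\widetilde\Theta(\sup_\rho\min\{V_{\mathcal H}(\rho),n\rho\})$ (Thm. 2).
3. **Invariance under Boolean operations.** Passing to all Boolean combinations of a fixed number of members changes the optimal sample size by only polylogarithmic factors (Cor. 1).
4. **Explicit exponents.** We compute the exponent for every product of hierarchical attributes (Prop. 3). The examples show that the Littlestone dimension and its dual do not determine the rate.

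Sec. 2 sets out our assumptions and defines vote resolution, and Sec. 3 describes the algorithm. Secs. 4 and 5 state the sampling and discrepancy guarantees. Sec. 6 works through the examples, and Sec. 7 covers related work and open questions. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ if $a\le cb$ for a universal constant $c$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide constants depending on $\mathcal H$ and universal powers of $\log(1/\epsilon)$ or $\log n$. The *cells* of a finite list of binary functions are the maximal subsets of $\mathcal X$ on which each listed function is constant. We set $\operatorname{sign}(0)=0$.

## 2 Class Requirements and Vote Resolution

### 2.1 Class requirements

The *Littlestone dimension* of $\mathcal H$ is the largest depth of a complete binary tree, with internal nodes labeled by points, in which every root-to-leaf path is realized by a member of $\mathcal H$ (Littlestone, 1988). The empty class has dimension $-1$. The *dual* dimension exchanges the roles of points and functions.

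**Assumption 1 (Nontrivial Littlestone class).** The class $\mathcal H$ has a nonconstant member. Its Littlestone dimension is at most $d$ and its dual Littlestone dimension is at most $d^*$, for integers $d,d^*\ge1$.

A finite $d$ is necessary for bounded sample sizes (Alon et al., 2021, Thm. 2.2), and it implies a finite $d^*$ (Bhaskar, 2017, Cor. 3.6). In a finite system the two dimensions are at most $\log_2|\mathcal H|$ and $\log_2|\mathcal X|$. We use two published results.

- **(F1) Online covers** (Ben-David et al., 2009). For a class of Littlestone dimension at most $d$ and any $T$, there are at most $(T+1)^d$ deterministic online labeling rules with the following property. On every sequence of at most $T$ instances, the labels of each member of the class are reproduced by one of the rules.
- **(F2) Uniform sampling** (Alon et al., 2021, Thm. 2.3). For some $n_1\lesssim d/\epsilon^2$, a uniformly random set of $\min(n,n_1)$ rounds is an $\frac\epsilon2$-approximation with probability at least $\frac12$ against every adversary.

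Randomization is only a convenience in these games.

**Proposition 1 (Derandomization).** *In either game, if a randomized strategy achieves a given goal with positive probability against every deterministic adversary, then a deterministic strategy achieves it on every stream.*

*Proof.* The game has finitely many rounds and perfect information, so by backward induction one player has a deterministic winning strategy. A winning adversary would defeat the randomized strategy with probability one. ∎

To handle infinite classes, we replace $\mathcal H$ by a finite pool of functions that grows online. Set
$$N=\max(n,2^{d^*+1}),\qquad P=(N+1)^d.$$
Let $\overline{\mathcal H}$ be the set of binary functions that agree with some member of $\mathcal H$ on each set of at most $N$ points. The next result is proved in App. A.

**Proposition 2 (Online pool).** *The class $\overline{\mathcal H}$ has dual Littlestone dimension at most $d^*$. There is a deterministic rule that, after seeing each $x_t$, inserts functions from $\overline{\mathcal H}$ into a pool, with the following properties.*

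*(a) It makes at most $P$ insertions in total.*

*(b) For each $h\in\mathcal H$, the rounds split into at most $d+1$ intervals. On the points of each interval, $h$ agrees with a function inserted in the first round of that interval.*

### 2.2 Vote resolution

**Definition 3 (Vote resolution).** A *vote* is a finite convex combination of members of $\mathcal H$. For $\rho>0$, let $V(\rho)=V_{\mathcal H}(\rho)$ be the largest $M$ for which some vote $f$ and points $y_1,\dots,y_M$ satisfy
$$f(y_{i+1})-f(y_i)\ge\rho\quad\text{for all }i<M.$$

Clearly $1\le V(\rho)\le1+1/\rho$. Keeping every $\lceil R\rceil$-th point shows that
$$V(\rho/R)\le\lceil R\rceil\,V(\rho)\quad\text{for }R\ge1.\tag{1}$$

For example, the values of a vote of singletons sum to one. Having $M$ separated values therefore requires $\rho M(M-1)/2\le1$, and $V(\rho)$ has order $\rho^{-1/2}$ on an infinite domain.

## 3 Anchored Thinning

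Anchored thinning first shortens the stream using (F2). It then passes the survivors through a pipeline of coloring stages, each of which forwards the points that it colors $+1$. Repeated halving is the classical route from discrepancy to approximation (Matoušek et al., 1993), and we run the stages concurrently and online, as in Dwivedi and Mackey (2024). App. G sets the parameters of the pipeline.

The new component is the coloring rule, *anchored halving* (Alg. 1). It takes a horizon $n\ge2$ and a resolution $\rho>0$, and uses
$$J=\lceil\log_2n\rceil,\qquad L=\ln\!\big(8(J+1)\,n\,(2P+1)^{2d^*}\big).$$
It maintains four kinds of objects, all initially empty.

- **Lists.** There is one list $\Lambda_j$ of functions for each level $j=0,\dots,J$. The lists only grow.
- **Anchors.** The set $U$ consists of the stream points that were not assigned to a cluster.
- **Clusters.** A cluster $C$ has a level $j(C)$, occupies one cell of $\Lambda_{j(C)}$, and stores the sum $A_C$ of its signs.
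- **Tests.** A test $q$ monitors a pool function $g_q$. It has a weight $w_q$, a load $e_q$, and a reference label $z_{qC}\in\{0,1\}$ for each cluster.

---

**Algorithm 1: Anchored Halving**

**procedure** $\operatorname{launch}(g,w)$:

- Create an active test $q$ with $g_q=g$, $w_q=w$ and $e_q=0$.
- For each existing cluster $C$, let $z_{qC}$ be a most frequent value of $g$ among the anchors in $\operatorname{cell}(C)$.
- Independently for each $j$, with probability $\min\{1,Lw/(2^j\rho)\}$, append $g$ to $\Lambda_j$. If $g$ is appended, shrink the cell of each level-$j$ cluster $C$ to $\operatorname{cell}(C)\cap\{g=z_{qC}\}$.

**for** $t=1,\dots,n$:

1. Receive $x_t$. Call $\operatorname{launch}(g,1/P)$ for each $g$ inserted into the pool in this round.
2. If, for every $j$, the cell of $\Lambda_j$ containing $x_t$ holds fewer than $2^j$ anchors, then add $x_t$ to $U$, output $\chi_t=1$, and end the round.
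3. Otherwise, take the least $j$ for which this cell holds at least $2^j$ anchors. Let $C$ be the level-$j$ cluster occupying it. If there is none, open one there, with $A_C=0$ and $z_{qC}=g_q(x_t)$ for all existing tests $q$.
4. Let $E$ be the set of active tests with $g_q(x_t)\ne z_{qC}$. If $\sum_{q\in E}w_q>2^j\rho$, **abort**.
5. Output a random sign $\chi_t$ with mean $-2^{-j}\operatorname{sign}(A_C)$, and add it to $A_C$.
6. For each $q\in E$, add $2^{-j}$ to $e_q$. If now $e_q\ge2n\rho$, deactivate $q$ and call $\operatorname{launch}(g_q,2w_q)$.

---

At all times, the level-$j$ clusters occupy distinct cells of $\Lambda_j$, and each of these cells contains an anchor.

**Bias and imbalance.** A coin with bias $2^{-j}$ keeps $|A_C|$ near $2^j$. In exchange, the adversary can gain $2^{-j}$ in expectation whenever a function departs from its reference label. The loads record these gains. Functions that are exploited often receive larger weights, so they are more likely to be used to refine the cells.

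**Complexity.** For finite $\mathcal H$, one may insert the whole class in round 1 and take $P=|\mathcal H|$. Alg. 1 then runs in time polynomial in $n$ and $|\mathcal H|$. For infinite classes our results are information-theoretic.

## 4 Sample Size Guarantees

Our main result is proved in App. G.

**Theorem 1 (Robust sample size of every class).** *Under Assump. 1, for every $\epsilon\in(0,\frac1{150}]$,*
$$\frac{V_{\mathcal H}(\epsilon)}{\epsilon}\ \lesssim\ k(\mathcal H,\epsilon)\ \lesssim\ \Big(d+d^*+\log\frac1\epsilon\Big)^{14}\,\frac{V_{\mathcal H}(\epsilon)}{\epsilon}.$$
*The upper bound is achieved by a deterministic sampler on every stream.*

**Remark 1 (Comparison with random sampling).** For a fixed class, the rate $1/\epsilon^2$ is optimal up to logarithms exactly when $V(\epsilon)=\widetilde\Theta(1/\epsilon)$. This says that the values of some vote nearly fill $[0,1]$ at scale $\epsilon$.

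**Remark 2 (Finite systems).** For a finite set system, the gap between the two bounds is polylogarithmic in $|\mathcal H||\mathcal X|/\epsilon$, with a universal constant. We have not optimized the exponent.

Let $\mathcal H^{(s)}$ denote the class of all Boolean functions of $s$ members of $\mathcal H$. App. H proves the following consequence.

**Corollary 1 (Invariance under Boolean operations).** *Under Assump. 1, for $\rho\le1$,*
$$V_{\mathcal H}(\rho)\le V_{\mathcal H^{(s)}}(\rho)\lesssim s\log^3(2/\rho)\,V_{\mathcal H}(\rho).$$
*Hence $k(\mathcal H^{(s)},\epsilon)=\widetilde\Theta(k(\mathcal H,\epsilon))$ for each fixed $s$.*

For instance, with a fixed number of categorical attributes, preserving the one-way marginals already costs as much, up to logarithms, as preserving the marginals of all orders.

## 5 Discrepancy Guarantees

The upper bound in Thm. 1 rests on the following theorem, proved in App. F.

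**Theorem 2 (Online discrepancy of every class).** *Suppose Assump. 1 holds and $n\ge2$, and set $\kappa=d+d^*+\log n$.*

*(a) For every $\rho>0$ and every adversary, with probability at least $\frac12$, Alg. 1 does not abort and satisfies*
$$\sup_{t\le n,\ h\in\mathcal H\cup\{\mathbf 1\}}\Big|\sum_{s\le t}\chi_sh(x_s)\Big|\lesssim\kappa^{10}V(\rho)+\kappa^3n\rho.$$
*A deterministic strategy achieves the same bound on every stream.*

*(b) With $Q_n=\sup_{0<\rho\le1}\min\{V(\rho),n\rho\}$,*
$$Q_n/9\le\operatorname{disc}_n(\mathcal H)\lesssim\kappa^{10}Q_n.$$

Part (a) combines four lemmas, proved in Apps. B–E. The first turns any point set that is spread out at all scales into a vote with many separated values.

**Lemma 1 (Votes from spread sets).** *Let $U\subseteq\mathcal X$ have at most $2^J$ points. Let $\Lambda_0,\dots,\Lambda_J$ be lists from $\mathcal H$ such that each cell of $\Lambda_j$ contains at most $2^j$ points of $U$. Then, with $R=\sum_j2^j\rho|\Lambda_j|$,*
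$$|U|\le(4J+5)(R+1)\,V(\rho).$$

The second shows that the anchors are spread out in this sense, and that they pay for all clusters even though cells keep splitting.

**Lemma 2 (Anchors pay for clusters).** *At the end of every execution, each cell of $\Lambda_j$ contains at most $2^j$ anchors, and there are at most $2|U|/2^j$ clusters of level $j$.*

The last two lemmas control the random choices. Their probabilities refer to any fixed deterministic adversary. There are then finitely many possible executions, so no measurability issues arise.

**Lemma 3 (Short lists suffice).** *In every execution, the total weight of all tests is at most $2$, so there are at most $2P$ tests. With probability at least $\frac34$, the algorithm does not abort and $\sum_j2^j\rho|\Lambda_j|\le16L(J+1)$.*

A test's *active period* is the interval of rounds in which it is active at step 2.

**Lemma 4 (Balance of each test).** *With probability at least $\frac34$, every test $q$ and every initial segment $I$ of its active period satisfy*
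$$\Big|\sum_{t\in I}\chi_tg_q(x_t)\Big|\lesssim\kappa^2|U|+n\rho,$$
*and $|\sum_{s\le t}\chi_s|\lesssim\kappa^2|U|$ for all $t$. Here $U$ is the final anchor set, and the sums run over completed rounds.*

## 6 Vignette: Hierarchical Attributes

Suppose each record has $m$ attributes, and attribute $i$ is a path of length $r_i\ge1$ in a hierarchy, such as country, region and city. Formally, $\mathcal X=\prod_{i=1}^m\mathbb N^{r_i}$ with $\mathbb N=\{0,1,\dots\}$. The class $\mathcal H$ contains the indicator of each event "attribute $i$ begins with the nonempty prefix $v$." Every point lies in $r=\sum_ir_i$ of these events, so Assump. 1 holds.

The optimal exponent comes from a finite recursion. Start from $s=(0,\dots,0)\in\mathbb N^m$, and write $|s|$ for the sum of its entries. A *move at $i$* replaces $s_i$ by $1+|s|$. Let $\Gamma$ be the largest value of $1+|s|$ obtained by making $r_i$ moves at each $i$, in any order. App. I proves the following.

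**Proposition 3 (Rates for hierarchical attributes).** *For fixed depths, $V(\rho)=\Theta(\rho^{-1+1/\Gamma})$ as $\rho\to0$. Consequently,*
$$k(\mathcal H,\epsilon)=\widetilde\Theta\big(\epsilon^{-2+1/\Gamma}\big)\quad\text{and}\quad\operatorname{disc}_n(\mathcal H)=\widetilde\Theta\big(n^{(\Gamma-1)/(2\Gamma-1)}\big).$$

| Attributes | $\Gamma$ | $k(\mathcal H,\epsilon)$ when $\ell=2$ |
|---|---|---|
| One hierarchy of depth $\ell$ | $\ell+1$ | $\widetilde\Theta(\epsilon^{-5/3})$ |
| $\ell$ attributes of depth one | $2^\ell$ | $\widetilde\Theta(\epsilon^{-7/4})$ |
| Two hierarchies of depth $\ell$ | $F_{2\ell+3}-1$ | $\widetilde\Theta(\epsilon^{-23/12})$ |

**Table 1: Optimal robust sample sizes.** Here $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

For $\ell=2$, the classes in the first two rows both have Littlestone dimension 2 and dual Littlestone dimension 2. Their rates differ polynomially, so no bound in terms of these dimensions is tight for every class.

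## 7 Discussion

We have shown that the cost of sampling or coloring against an adaptive adversary is governed by the range of a single vote. If some vote has many separated values, the adversary can use them to encode the player's running imbalance. If no vote does, anchored halving creates few anchors and therefore few clusters.

### 7.1 Related work on robust sampling

**Random sampling.** The closest work is that of Ben-Eliezer and Yogev (2020) and Alon et al. (2021), who prove the upper bounds $O(\log|\mathcal H|/\epsilon^2)$ and $O(d/\epsilon^2)$. Woodruff and Zhou (2026) survey the area. These samplers choose their rounds without looking at the data. Thm. 1 measures, for each class, how much can be gained by looking.

**Offline approximation.** When the stream is known in advance, discrepancy methods beat random sampling for every VC class (Matoušek et al., 1993). The $\gamma_2$ norm characterizes hereditary discrepancy up to logarithms (Matoušek et al., 2020). Vote resolution plays a similar role in the adaptive online game.

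### 7.2 Related work on online discrepancy

**Adaptive adversaries.** Alon et al. (2021) show that random coloring has discrepancy $O(\sqrt{dn})$. Spencer (1977) forces discrepancy of order $\sqrt n$ for arbitrary unit vectors by presenting a vector orthogonal to the current sum. Our lower bounds adapt this feedback idea to the planar vectors $(1,f(x))$ supplied by a vote $f$.

**Oblivious adversaries.** Much stronger guarantees hold when the stream cannot react (Alweiss et al., 2021; Kulkarni et al., 2024; Altschuler and Tikhomirov, 2026). The walk of Alweiss et al. gives polylogarithmic discrepancy for every class in Sec. 6. The polynomial discrepancies in Prop. 3 are therefore due to adaptivity.

### 7.3 Related techniques

Step 5 of Alg. 1 is the biased coin of Efron (1971). The doubling of weights follows Chazelle and Welzl (1989), and the random lists resemble the rounding used for online set cover (Alon et al., 2009). Opening a cluster once enough unserved points accumulate is familiar from online sum-radii clustering (Fotakis and Koutris, 2014), where the metric is fixed. Lem. 2 handles a geometry that is refined over time.

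Lem. 1 is a discrete analogue of Kaufman's (1968) energy argument for projections. Prop. 2 uses a splitting idea found in Chase and Freitag (2020) and Ghazi et al. (2021).

### 7.4 Future directions

Our upper bounds lose a polynomial factor in $d$, $d^*$ and a logarithm. We do not know whether the dependence on $d^*$, which can be much larger than $d$, is needed. It would also be useful to extend the characterization to real-valued classes and to colorings that need not balance the total count. Finally, our lower bounds rely on irrevocable decisions and do not cover samplers that may delete retained points.

## Appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$.

### A Proof of Prop. 2: Online pool

A dual tree of depth $d^*+1$ for $\overline{\mathcal H}$ is witnessed by $2^{d^*+1}\le N$ points. Replacing each function in the tree by a member of $\mathcal H$ that agrees with it on those points would give such a tree for $\mathcal H$. This proves the first claim.

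We define a procedure $\operatorname{Pool}(\mathcal G,s)$, started in round $s$, for $\mathcal G\subseteq\mathcal H$. It does nothing if $\mathcal G$ is empty. Otherwise, for each $x$, at least one of the two label restrictions of $\mathcal G$ at $x$ has smaller Littlestone dimension than $\mathcal G$. We can therefore choose a function $g$ such that every subclass
$$\mathcal G_x=\{h\in\mathcal G:h(x)\ne g(x)\}$$
has smaller dimension. There are two cases.

- If there is a set $Y$ of at most $N$ points on which no member of $\mathcal G$ agrees with $g$, then $\mathcal G=\bigcup_{y\in Y}\mathcal G_y$. Call $\operatorname{Pool}(\mathcal G_y,s)$ for each $y\in Y$.
- Otherwise $g\in\overline{\mathcal H}$. Insert $g$ in round $s$, and call $\operatorname{Pool}(\mathcal G_{x_t},t)$ in each round $t\ge s$.

The rule is $\operatorname{Pool}(\mathcal H,1)$. Let $p_i$ be the largest number of insertions for dimension at most $i$. Then $p_{-1}=0$ and $p_i\le1+Np_{i-1}$, so $p_d\le P$.

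Claim (b) follows by induction on the dimension. In the first case, $h$ belongs to some $\mathcal G_y$. In the second, $h$ agrees with $g$ until the first round $t$, if any, with $h\in\mathcal G_{x_t}$, and the call started in that round covers the remaining rounds. ∎

### B Proof of Lem. 1: Votes from spread sets

Assume $|U|\ge2$, as the claim is otherwise trivial. Draw independent uniform variables $\xi_{j,g}\in[0,1]$, one per list entry, and set
$$f=\sum_{j=0}^J\sum_{g\in\Lambda_j}2^j\rho\,\xi_{j,g}\,g.$$
For distinct $x,y\in U$, let $j(x,y)$ be the largest level whose list separates them. This level exists because $\Lambda_0$ separates all points of $U$. Conditioning on all coefficients except that of one separating entry at this level gives
$$\Pr\big(|f(x)-f(y)|<\rho\big)\le2^{1-j(x,y)}.$$

For fixed $x$, at most $2^{j+1}$ points $y$ have $j(x,y)=j$. For $j<J$ this holds because they share a cell of $\Lambda_{j+1}$ with $x$, and for $j=J$ because $|U|\le2^J$.

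Join $x$ and $y$ when $|f(x)-f(y)|<\rho$. Each vertex of this graph has expected degree at most $4(J+1)$. Fix positive coefficients for which the average degree is at most $4(J+1)$. By Turán's theorem, at least $|U|/(4J+5)$ points have pairwise $\rho$-separated values.

The coefficients sum to at most $R$. Dividing $f$ by their sum gives a vote under which these values are $\rho/\max(R,1)$-separated. By (1), there are at most $(R+1)V(\rho)$ of them. ∎

### C Proof of Lem. 2: Anchors pay for clusters

Consider the last anchor in a final cell of $\Lambda_j$. When it arrived, its cell contained that final cell and held fewer than $2^j$ earlier anchors. This proves the first claim.

For the second claim, fix $j$. For each level-$j$ cluster $C$, let $B_C$ be its cell at the time it opened. Each $B_C$ holds at least $2^j$ anchors. Since the partition is only ever refined, any two of these sets are disjoint, or the later one lies in the earlier one.

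Suppose $C'$ opens after $C$ and $B_{C'}\subseteq B_C$. We claim that
$$|U\cap(B_C\setminus B_{C'})|\ge2^{j-1}.\tag{2}$$
When $C'$ opens, $B_{C'}$ is disjoint from the current cell of $C$. At each earlier time, $B_{C'}$ lies within a single cell. So some call to $\operatorname{launch}$ split $\operatorname{cell}(C)$ into a kept part $B^+$ and a discarded part $B^-\supseteq B_{C'}$.

Let $a(\cdot)$ count the anchors present at that call. The majority rule gives
$$a(B_C\setminus B_{C'})\ge a(B^+)\ge a(B^-)\ge a(B_{C'}).$$
Since $a(B_C)\ge2^j$, this proves (2).

The sets $B_C$ are thus distinct and form a forest under inclusion. Suppose it has $n_0$ leaves and $n_1$ nodes with exactly one child. Assign to each leaf its own set, and to each one-child node its set minus its child's set. The assigned sets are pairwise disjoint, so (2) yields
$$2^jn_0+2^{j-1}n_1\le|U|.$$
At most $n_0$ nodes have two or more children. The forest therefore has at most $2n_0+n_1\le2|U|/2^j$ nodes. ∎

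### D Proof of Lem. 3: Short lists suffice

**Total weight.** By step 4, each completed round increases $\sum_qw_qe_q$ by at most $2^{-j}\cdot2^j\rho=\rho$. Every deactivated test has load at least $2n\rho$, so the deactivated tests have total weight at most $\frac12$. Their successors therefore have total weight at most $1$. The tests launched in step 1 also have total weight at most $1$, by Prop. 2(a). Each test weighs at least $1/P$, so there are at most $2P$ tests.

**List sizes.** Summing the conditional probabilities of appending gives
$$\mathbb E\sum_j2^j\rho|\Lambda_j|\le(J+1)L\,\mathbb E\sum_qw_q\le2L(J+1).$$
By Markov's inequality, the stated bound fails with probability at most $\frac18$.

**Aborting.** Number the tests in order of launch. Let $I_{qj}$ indicate that test $q$ is appended to $\Lambda_j$. Apply (F1) to the dual of $\overline{\mathcal H}$, with instance sequence $g_1,g_2,\dots$. We obtain at most $(2P+1)^{d^*}$ online rules such that, for every $x\in\mathcal X$, some rule $a$ outputs $a_q=g_q(x)$ for all $q$.

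Fix a level $j$, a round $s$, and two rules $a,b$. Define bits $\sigma_q$ as follows.

- If $q$ is launched before step 2 of round $s$, set $\sigma_q=\mathbb 1[a_q\ne b_q]$.
- If $q$ is launched later and a cluster $C$ was opened in round $s$, set $\sigma_q=\mathbb 1[a_q\ne z_{qC}]$.
- Otherwise set $\sigma_q=0$.

Both $\sigma_q$ and $w_q$ are determined before $I_{qj}$ is drawn. Since $(1-\min\{1,u\})e^u\le1$ for $u\ge0$, the process
$$M_q=\prod_{p\le q}(1-\sigma_pI_{pj})\exp\!\Big(\frac{\sigma_pLw_p}{2^j\rho}\Big)$$
is a nonnegative supermartingale. By Ville's inequality, a union bound over $(j,s,a,b)$, and the choice of $L$, with probability at least $\frac78$ none of these processes reaches $e^L$.

Now suppose the algorithm aborts in round $t$, at a level-$j$ cluster $C$ opened in round $s$. Let $a$ and $b$ reproduce the labels of $x_t$ and $x_s$ on the tests launched so far. Then $\sigma_q=\mathbb 1[g_q(x_t)\ne z_{qC}]$ for all these tests.

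No test with $\sigma_q=1$ was appended to $\Lambda_j$. For tests launched before $C$ opened, this is because $x_t$ and $x_s$ both lie in the cell where $C$ opened. For later tests, appending would have removed $x_t$ from $\operatorname{cell}(C)$.

The abort condition gives $\sum_q\sigma_qw_q>2^j\rho$, so the corresponding process exceeds $e^L$. Hence the algorithm aborts with probability at most $\frac18$. ∎

### E Proof of Lem. 4: Balance of each test

**Cluster imbalances.** Consider a level-$j$ cluster and put $\beta=2^{-j}$. While $A_C\ne0$, each new sign multiplies $e^{\beta|A_C|}$ by a factor of conditional mean $\cosh\beta-\beta\sinh\beta\le1$. An excursion from $|A_C|=1$ therefore exceeds $2^j\lceil\ln(8n)\rceil$ before returning to zero with probability at most $1/(8n)$.

At most one excursion begins in each round. So with probability at least $\frac78$, no excursion does this. Lem. 2 then gives
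$$\sum_C\max_t|A_C(t)|\le2(J+1)\lceil\ln(8n)\rceil\,|U|\lesssim\kappa^2|U|,\tag{3}$$
where $A_C(t)$ is the value after round $t$.

**Departures from the reference labels.** Fix a test index $q\le2P$ and a level $j$. Set $r_t=g_q(x_t)-z_{qC}$ if $t$ is in the active period of $q$ and $x_t$ is assigned to a level-$j$ cluster $C$. Set $r_t=0$ otherwise.

The value $r_t\in\{-1,0,1\}$ is determined before $\chi_t$ is drawn. When it is nonzero,
$$\mathbb E\big[e^{\pm\beta r_t\chi_t}\mid\text{past}\big]\le\cosh\beta+\beta\sinh\beta\le e^{2\beta^2}.$$
Thus $\exp(\pm\beta\sum_{s\le t}r_s\chi_s-2\beta^2\sum_{s\le t}r_s^2)$ is a supermartingale. With probability at least $\frac78$, simultaneously for all $q$, $j$ and $t$,
$$\Big|\sum_{s\le t}r_s\chi_s\Big|\le2\cdot2^{-j}\sum_{s\le t}r_s^2+2^j\ln\big(32P(J+1)\big).\tag{4}$$

Sum (4) over the levels that have a cluster. The first terms total at most $2e_q\le2(2n\rho+1)$. Each such level has $2^j\le|U|$, and $\log P\lesssim\kappa^2$, so the second terms total $\lesssim\kappa^2|U|$.

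**Conclusion.** Split $\sum_{t\in I}\chi_tg_q(x_t)$ into three parts.

- The anchor rounds contribute at most $|U|$.
- The reference labels contribute $\sum_Cz_{qC}\cdot(\text{change of }A_C\text{ over }I)$, which is at most twice the left side of (3).
- The departures are bounded by the sum of (4).

The point $x_1$ is an anchor, so $|U|\ge1$, and the first claim follows. The second follows from (3), since $|\sum_{s\le t}\chi_s|\le|U|+\sum_C|A_C(t)|$. ∎

### F Proof of Thm. 2: Online discrepancy of every class

**Part (a).** By conditioning on its randomness, we may assume that the adversary is deterministic. With probability at least $\frac12$, the conclusions of Lems. 3 and 4 both hold.

Since $|U|\le n\le N$, each listed function agrees on $U$ with a member of $\mathcal H$. By Lem. 2, we may apply Lem. 1 to these members. As $J\lesssim\kappa$ and $L\lesssim\kappa^3$, we have $R\lesssim\kappa^4$ and
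$$|U|\lesssim\kappa^5V(\rho).$$
Lem. 4 now bounds the sum for each test, and for the constant function, by $\lesssim\kappa^7V(\rho)+n\rho$.

Each pool insertion starts a chain of tests whose active periods are consecutive and cover all rounds from the insertion onward. The weights along the chain double from $1/P$ and never exceed $2$, so the chain has $\lesssim\kappa^2$ tests. By Prop. 2(b), each prefix sum for $h\in\mathcal H$ splits into $\lesssim\kappa^3$ sums of the kind bounded in Lem. 4. This proves the bound, and Prop. 1 makes the strategy deterministic.

**Part (b), upper bound.** Put $\rho=2Q_n/n$. If $\rho>1$, then $\operatorname{disc}_n(\mathcal H)\le n<2Q_n$. Otherwise $n\rho>Q_n$ forces $V(\rho)\le Q_n$, and part (a) applies.

**Part (b), lower bound.** Fix a strategy with discrepancy $D=\operatorname{disc}_n(\mathcal H)$, and a nonconstant $h_0\in\mathcal H$. A stream with exactly one point in $h_0$ shows that $D\ge1$.

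Fix $\rho$. If $V(\rho)\le8D+1$, then $D\ge V(\rho)/9$. Otherwise, pigeonholing on $h_0$ gives a vote $f$ and points $y_{-2D},\dots,y_{2D}$ on which $h_0$ is constant, such that the values $v_a=f(y_a)$ increase in steps of at least $\rho$.

Let $A_t=\sum_{s\le t}\chi_s$. As long as only these points have been presented, $|A_t|\le2D$. Indeed, completing the stream with a point on the other side of $h_0$ makes $A_t$ the final discrepancy of $h_0$ or of $\mathbf 1-h_0$. The adversary can therefore present $x_t=y_{A_{t-1}}$ in every round.

Define $\Phi(0)=0$ and $\Phi(a+1)-\Phi(a)=(v_a+v_{a+1})/2$. For either sign $\chi_t$,
$$\Phi(A_t)-\Phi(A_{t-1})\ge\chi_tf(x_t)+\rho/2.$$
Summing over $t$ gives
$$\frac{n\rho}2\le|\Phi(A_n)|+\Big|\sum_t\chi_tf(x_t)\Big|\le2D,$$
because $|\Phi(A_n)|\le|A_n|\le D$ and $f$ is a vote. In both cases $D\ge\min\{V(\rho),n\rho\}/9$. ∎

### G Proof of Thm. 1: Robust sample size of every class

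#### G.1 Upper bound

By (F2) and Prop. 1, a deterministic first stage selects an $\frac\epsilon2$-approximation of size exactly $n_0=\min(n,n_1)$.

In this proof, let $\kappa=d+d^*+\log(1/\epsilon)$. For each horizon $2\le m\le2n_1$, Thm. 2(a) gives a deterministic coloring whose prefix sums are at most $c(\kappa^{10}V(\rho)+\kappa^3m\rho)$, where $c\ge1$ is universal. Set
$$\rho=\frac{\epsilon}{32c\,\kappa^3\log_2(2n_1)},\qquad k_0=\frac{16c\,\kappa^{10}V(\rho)}{\epsilon}.$$
By (1), $k_0\lesssim\kappa^{14}V(\epsilon)/\epsilon$. If $n_0<2k_0$, keep all $n_0$ points.

Otherwise, use $s=\lfloor\log_2(n_0/k_0)\rfloor$ coloring stages. Stream $0$ consists of the $n_0$ selected points. For $0\le i<s$, stage $i$ colors stream $i$ with horizon $\lfloor2n_0/2^i\rfloor$ and forwards its $+1$ points as stream $i+1$.

Let $\nu_i(h)$ be the sum of $h$ over stream $i$. The discrepancy of stage $i$ is $2\nu_{i+1}(h)-\nu_i(h)$. Provided the streams before stream $i$ respect their horizons, every $h\in\mathcal H\cup\{\mathbf 1\}$ satisfies
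$$\frac{|2^i\nu_i(h)-\nu_0(h)|}{n_0}\le\sum_{l<i}\frac{2^lc}{n_0}\Big(\kappa^{10}V(\rho)+\frac{2\kappa^3n_0\rho}{2^l}\Big)\le\frac{c\kappa^{10}V(\rho)}{k_0}+2c\kappa^3\rho s\le\frac\epsilon8.$$
Taking $h=\mathbf 1$ shows that stream $i$ has length at most $2n_0/2^i$. By induction, the bound holds for all $i\le s$.

Stream $s$ is therefore nonempty and has at most $4k_0$ points. Since $2^s\nu_s(\mathbf 1)/n_0$ is within $\epsilon/8$ of $1$, its frequencies are within $\epsilon/4$ of those of stream $0$. So it is an $\epsilon$-approximation of the input.

#### G.2 Lower bound

Let $k=k(\mathcal H,\epsilon)$. By Prop. 1, for every $n$ there is a deterministic sampler of size at most $k$ that always succeeds. Fix a nonconstant $h_0\in\mathcal H$.

First take $n=\lceil1/(2\epsilon)\rceil$ and a stream with exactly one point in $h_0$. This point has frequency in $(\epsilon,2\epsilon]$, so it must be retained, and $1/k\le3\epsilon$.

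Put $\rho=150\epsilon$. We show that $V(\rho)<312\epsilon k$, which proves the lower bound by (1). Suppose otherwise. Then $V(\rho)\ge288\epsilon k+8$. Fix a vote $f$ and points witnessing $V(\rho)$.

**Two reserved points.** Keep at least half of the witnessing points so that $h_0$ is constant on them, and let $a$ be a point on the other side of $h_0$. Some $h_1\in\mathcal H$ is nonconstant on the kept points. Let $Y$ be the larger side of $h_1$ among them, and let $b$ be a kept point on the other side. Then $|Y|\ge72\epsilon k+2$.

On $Y\cup\{a,b\}$, the indicator $\mathbb 1_a$ equals $h_0$ or $\mathbf 1-h_0$. Also $\mathbb 1_Y=h'-h'(a)\mathbb 1_a$ for some $h'\in\{h_1,\mathbf 1-h_1\}$. On streams from this set, the sample therefore has error at most $\epsilon$ for $\mathbb 1_a$, and at most $2\epsilon$ for each
$$\psi\in\{\mathbb 1_Y,\ f-f(a)\mathbb 1_a\}.$$
Both choices of $\psi$ take values in $[0,1]$ and vanish at $a$.

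**Fixing the sampling rate.** Take $n=4k$, and present $a$ in the first $2k$ rounds. Let $k_1$ be the number of these points retained. For every continuation in $Y\cup\{b\}$, the final sample size $k'$ satisfies $|k_1-k'/2|\le\epsilon k'$. Hence $k_1\ge1$ and $\frac32k_1\le k'\le3k_1$.

Let $p=k_1/(2k)\le\frac12$, and let $\xi_t$ indicate that $x_t$ is retained. For every such continuation and both choices of $\psi$,
$$\Big|\sum_{t>2k}(\xi_t-p)\psi(x_t)\Big|\le2\epsilon k'+2k\Big|\frac{k'}{4k}-p\Big|\le3\epsilon k'\le B,\qquad B:=9\epsilon k_1.\tag{5}$$

**Encoding the imbalance.** Let $A_t=\sum_{2k<s\le t}(\xi_s-p)$. If rounds $2k+1,\dots,t$ use only points of $Y$, then $|A_t|\le B$. This follows by completing the stream with $b$ and applying (5) to $\mathbb 1_Y$.

For $u\in[-B,B]$, the integer $\lfloor4u\rfloor$ takes at most $8B+2\le|Y|$ values. Index points $y_i\in Y$ by these integers, in increasing order of $f$. Present $x_t=y_{\lfloor4A_{t-1}\rfloor}$ for all $t>2k$.

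The function $v(u)=f(y_{\lfloor4u\rfloor})\in[0,1]$ is nondecreasing, and it increases by at least $\rho$ over every distance $\frac14$. Retaining a point raises $A$ by $1-p\ge\frac12$. Therefore
$$\int_{A_{t-1}}^{A_t}v(u)\,du\ge(\xi_t-p)f(x_t)+\frac{\rho}{4}\,\xi_t.$$
Summing over $t>2k$ and applying (5) gives $\rho(k'-k_1)/4\le2B$. Since $k'-k_1\ge k_1/2$, this says $\rho\le144\epsilon$, a contradiction. ∎

### H Proof of Cor. 1: Invariance under Boolean operations

The first inequality holds because $\mathcal H\subseteq\mathcal H^{(s)}$. For the second, let a vote of $\mathcal H^{(s)}$ and points $y_1,\dots,y_M$ witness $M=V_{\mathcal H^{(s)}}(\rho)$. Then $2\le M\le2/\rho$.

Draw a term of the vote according to its weight, and then draw one of its $s$ constituents $h\in\mathcal H$ uniformly. A term can separate two points only if one of its constituents does. Hence
$$\Pr\big(h(y_a)\ne h(y_b)\big)\ge|a-b|\rho/s.$$

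For each $j\le J=\lceil\log_2M\rceil$, let $\Lambda_j$ consist of $\lceil2s\ln M/(2^j\rho)\rceil$ independent draws. A pair with $|a-b|\ge2^j$ is left unseparated with probability at most $M^{-2}$. So some choice of $\Lambda_j$ separates all such pairs, and each of its cells holds at most $2^j$ of the points. These lists have $R\lesssim s\log^2M$, and Lem. 1 gives $M\lesssim s\log^3(M)\,V_{\mathcal H}(\rho)$.

Finally, by (F1), the labels of $\mathcal H^{(s)}$ over $T$ rounds are reproduced by at most $2^{2^s}(T+1)^{ds}$ online rules. A shattered tree of depth $T$ requires $2^T$ rules, so $\mathcal H^{(s)}$ has finite Littlestone dimension. Thm. 1 therefore applies to both classes. ∎

### I Proof of Prop. 3: Rates for hierarchical attributes

Every move increases $|s|$, so $|s|\le\Gamma-1$ after any sequence with at most $r_i$ moves at each $i$.

**Upper bound.** Fix a vote $f$, and let $T=\rho^{-1/\Gamma}\ge1$. Define the *mass* of a prefix as the total weight that $f$ places on it and its extensions. Prefixes of a given attribute and length have total mass at most $1$.

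Given $x$, start with empty prefixes and $s=0$. If the next prefix of $x$ in some attribute has mass greater than $T^{-1-|s|}$, take the least such attribute $i$, extend its prefix, and make a move at $i$. Stop when no such attribute exists.

Fix the sequence of moves, and let $s$ be its final state. If $s_i=0$, the final prefix of attribute $i$ is empty. Otherwise it has a fixed length and mass greater than $T^{-s_i}$. There are thus at most $T^{|s|}$ possible tuples of final prefixes.

Given the tuple, the stopping rule confines $f(x)$ to an interval of length $mT^{-1-|s|}$. So this sequence of moves accounts for at most
$$T^{|s|}\big(1+mT^{-1-|s|}/\rho\big)\le(m+1)T^{\Gamma-1}$$
values that are $\rho$-separated. The number of sequences depends only on the depths, which proves $V(\rho)=O(\rho^{-1+1/\Gamma})$.

**Lower bound.** Fix an optimal order of the $r$ moves and an integer $T\ge2$. Let $S_u$ be the value of $|s|$ after $u$ moves. If move $u$ is the $l$-th move at $i$, let $x_{(u)}$ denote the $l$-th coordinate of attribute $i$. Restrict to points with $0\le x_{(u)}<T^{S_u-S_{u-1}}$ for all $u$. On these points, the mixed-radix expansion
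$$\phi(x)=\sum_{u=1}^rx_{(u)}T^{-S_u}$$
takes $T^{\Gamma-1}$ values with spacing $T^{-(\Gamma-1)}$.

The $u$-th term is a nonnegative combination of the indicators of the length-$l$ prefixes of attribute $i$. The increments made at $i$ up to move $u$ sum to $s_i=1+S_{u-1}$, so there are $T^{1+S_{u-1}}$ such prefixes. Each coefficient is at most $T^{-S_{u-1}}$.

The coefficients of $\phi$ therefore sum to at most $rT$. Normalizing gives $V(T^{-\Gamma}/r)\ge T^{\Gamma-1}$, and we take $T=\lfloor(r\rho)^{-1/\Gamma}\rfloor$. The two rates now follow from Thms. 1 and 2.

**Entries of Tab. 1.** With one attribute, each move adds one to $|s|$. With attributes of depth one, each move doubles $1+|s|$. With two attributes, put $t_i=s_i+1$, so that a move replaces one entry of $(t_1,t_2)$ by their sum. By induction, after $u$ moves the smaller entry is at most $F_{u+1}$ and the larger is at most $F_{u+2}$, with equality for alternating moves. Hence $\Gamma=F_{2\ell+3}-1$. ∎
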